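# An Exact Semilocal Convergence Criterion for the Extended Newton-type Method under $(n,\alpha)$-point-based Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ and $Y$ be Banach spaces and let $F:X\rightrightarrows Y$ have closed graph. Let $f$ be a continuous function with an $(n,\alpha)$-point-based approximation $A$, where $0<\alpha\le1$. We study the extended Newton-type method, with step tolerance $\eta>1$, for $0\in f(x)+F(x)$ when $(A(x_0,\cdot)+F)^{-1}$ is Lipschitz-like on specified balls. We find the smallest majorizing sequence for this class of problems. Every run on every problem of the class converges if and only if this sequence is bounded, and the resulting error bounds are attained. The extremal problems are posed in nonseparable spaces.

The sequence is defined through a scalar extremal problem. For $n=1$ it is the usual Kantorovich-type sequence. For every $n\ge2$ it gives a strictly weaker convergence criterion. In that case the order of convergence is at least $n+\alpha$ below the threshold, and the worst-case order at the threshold is exactly $n+\alpha-1$. We have no closed form for $n\ge2$, but we give explicit bounds and a two-term asymptotic formula for the threshold as $n\to\infty$.

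## 1. Introduction

Generalized equations, which go back to Robinson [1], put nonlinear systems, inequalities, complementarity problems and variational inequalities into a single form. Let $X$ and $Y$ be Banach spaces, $\Omega\subseteq X$ an open convex set, $f:\Omega\to Y$ a continuous function and $F:X\rightrightarrows Y$ a mapping with closed graph. The problem is to find $x\in\Omega$ with

$$0\in f(x)+F(x).\tag{1}$$

For smooth equations, the semilocal behavior of Newton's method is described by Kantorovich's theorem [2], whose error bounds are optimal [3]. For nonsmooth $f$, Robinson [4] replaced the linearization by a point-based approximation $A$, and Argyros [5] treated a Hölder version. Dontchev [6] proved a Kantorovich-type theorem for the iteration $0\in A(x_k,x_{k+1})+F(x_{k+1})$. Geoffroy and Piétrus [7] introduced $(n,\alpha)$-point-based approximations and showed that some sequence of this iteration converges locally with order $n+\alpha$.

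To control every sequence, one asks for steps of nearly minimal length, as in the Gauss–Newton methods of [8–10]. Put

$$\mathcal M(x):=\{d\in X:\ x+d\in\Omega,\ 0\in A(x,x+d)+F(x+d)\}.$$

The following method is due to Rashid [11]; see [12] for a variant.

**Algorithm 1 (extended Newton-type method).**

1. Fix $\eta>1$ and $x_0\in\Omega$, and let $k=0$.
2. If $0\in\mathcal M(x_k)$, stop.
3. Take any $d_k\in\mathcal M(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal M(x_k))$.
4. Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

The closest earlier result is that of Khaton and Rashid [13, Theorem 2]. They proved semilocal convergence of Algorithm 1 for $(n,\alpha)$-point-based approximations, assuming that one model has a Lipschitz-like inverse and that several smallness conditions hold. Convergence theorems for other nonsmooth Newton schemes, including semilocal ones, appear in [14–17].

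The standard argument in this area applies a perturbation theorem, such as that of [18], once per iteration. Let $L$ be the modulus of $A$, let $M$ be the Lipschitz-like constant at $x_0$, and put $\pi_{n,\alpha}=\prod_{i=1}^n(\alpha+i)$. Carried out with no further loss, that argument gives the majorizing sequence

$$\bar t_{k+1}=\bar t_k+\frac{\eta ML\,(\bar t_k-\bar t_{k-1})^{n+\alpha}}{\pi_{n,\alpha}\,(1-ML\,\bar t_k^{\,\alpha})},\qquad \bar t_0=0,\tag{2}$$

where $\bar t_1$ bounds the first step. The sequence must stay below $\varrho:=(ML)^{-1/\alpha}$. This requirement is already much weaker than the conditions of [13], so we take (2) as the benchmark.

We show that (2) is not optimal for any $n\ge2$, and we determine the sequence that is. For $0<\alpha\le1$ and $\eta>1$, the results are as follows.

- Theorem 1 majorizes every run of Algorithm 1 by a sequence that depends only on $n$, $\alpha$, $\eta$, $ML$ and a bound $t_1$ for the first step.
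- Theorem 2 shows that, over the class of all Banach spaces, neither the criterion nor the error bounds can be improved.
- Theorem 3 describes the largest admissible $t_1$. For $n\ge2$ it exceeds the one given by (2), and at this threshold convergence is still superlinear, with worst-case order $n+\alpha-1$. As $n\to\infty$, its distance from $\varrho$ is asymptotic to $\eta\varrho^n/\pi_{n,\alpha}$. For (2), the distance is at least of the order of the square root of this quantity.

The theorem of [13] follows with fewer hypotheses (Corollary 1). To our knowledge, the exact criterion for $n\ge2$ and the order at its threshold are new.

The main tool converts an inequality for real-valued approximations into a procedure for solving the subproblem in any Banach space. It uses formal combinations of point evaluations, an idea taken from Arens and Eells [19]. Expressing a worst case as an extremal problem is in the spirit of performance estimation [20]. The extremal example uses a tree of functions as in [21]. Its rule of always escaping in a new direction was suggested by Besicovitch's strategy in the lion and man problem [22].

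Section 2 collects definitions and scalar estimates. Section 3 contains the convergence analysis. Section 4 treats smooth functions and normal maps, Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Preliminaries

Complex spaces are regarded as real ones. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. We write $u\wedge v=\min\{u,v\}$, $u_+=\max\{u,0\}$ and $\inf\emptyset=\infty$. Throughout, $n\ge1$ is an integer, $0<\alpha\le1$, $\eta>1$ and $M,L>0$. We put $\pi_{0,\alpha}=1$ and

$$p=n+\alpha,\qquad \varphi(r)=r^p/\pi_{n,\alpha},\qquad \varrho=(ML)^{-1/\alpha}.$$

Since $\alpha\le1$,

$$\alpha\,\frac{\varrho-u}{\varrho}\le1-MLu^\alpha\le\frac{\varrho-u}{\varrho}\qquad(0\le u\le\varrho).\tag{3}$$

**Definition 1.** Let $G:X\rightrightarrows Y$. The inverse $G^{-1}$ is *Lipschitz-like on $V$ relative to $U$ with constant $M$* if $\operatorname{dist}(z,G^{-1}(y'))\le M\|y-y'\|$ whenever $y,y'\in V$ and $z\in G^{-1}(y)\cap U$.

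**Definition 2** ([7]). A function $A:\Omega\times\Omega\to Y$ is an *$(n,\alpha)$-point-based approximation* ($(n,\alpha)$-PBA) of $f$ with modulus $L$ if, for all $u,u',v,v'\in\Omega$,

$$\|f(v)-A(u,v)\|\le L\varphi(\|u-v\|),\tag{4}$$

$$\|A(u,v)-A(u',v)-A(u,v')+A(u',v')\|\le L\|u-u'\|^\alpha\|v-v'\|.\tag{5}$$

We write $R_u=A(u,\cdot)+F$.

**Remark 1.** By (4), $A(v,v)=f(v)$. Taking $u'=v$ in (5) shows that $A(u,\cdot)$ is continuous when $f$ is, so the graph of $R_u$ is closed in $\Omega\times Y$. Nothing is lost by assuming $\alpha\le1$. For $\alpha>1$, (5) and convexity of $\Omega$ give $A(u,v)=g(v)+c(u)$, and (4) forces $c$ to be constant. Then $A(u,\cdot)=f$, and the first step solves (1).

The first lemma is the usual Lyusternik–Graves iteration; compare [18].

**Lemma 1.** *Let $G^{-1}$ be Lipschitz-like on $V$ relative to $U$ with constant $M$, and let the graph of $G$ be closed in $U\times Y$. Let $y\in G(z)\cap V$ and $\mathbb B_\varepsilon(z)\subseteq U$, and let $g:\mathbb B_\varepsilon(z)\to V$ be Lipschitz with constant $\ell$. If $M\|g(z)-y\|<(1-M\ell)\varepsilon$, then $g(z')\in G(z')$ for some $z'\in\mathbb B_\varepsilon(z)$.*

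*Proof.* Take $M'>M$ for which the strict inequality persists, and put $z_0=z$. Choose successively $z_{j+1}\in G^{-1}(g(z_j))$ with $\|z_{j+1}-z_j\|\le(M'\ell)^jM'\|g(z)-y\|$. These points remain in $\mathbb B_\varepsilon(z)$ and converge to the required $z'$. ∎

We now introduce the scalar problem that governs the method.

**Definition 3.** Let $\mathcal P$ be the set of functions $a:[0,\infty)^2\to\mathbb R$ such that $a(0,\cdot)=0$ and, for some finite $N$ and all arguments,

$$\begin{aligned}|a(v,v)-a(u,v)|&\le N\varphi(|u-v|),\\ |a(u,v)-a(u',v)-a(u,v')+a(u',v')|&\le N|u-u'|^\alpha|v-v'|.\end{aligned}\tag{6}$$

Let $N_r(a)$ be the least $N\ge0$ for which (6) holds with all arguments in $[0,r]$. For $0\le s<t$, call $h\ge0$ *sufficient for $(s,t)$* if

$$ML\,[a(t,t+h)-a(s,t)]\le\int_t^{t+h}N_r(a)\,dr\qquad\text{for all }a\in\mathcal P.\tag{7}$$

Let $\sigma(s,t)\in[0,\infty]$ be the infimum of the sufficient numbers.

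The function $r\mapsto N_r(a)$ is bounded and nondecreasing. For arguments in $[0,T]$, (6) gives

$$\begin{aligned}|a(u,v)-a(u,v')|&\le N_T(a)\,u^\alpha|v-v'|,\\ |a(u,v)-a(u',v)|&\le N_T(a)\,\big(T|u-u'|^\alpha+\varphi(|u-u'|)\big).\end{aligned}\tag{8}$$

In particular, $a$ is continuous. Applying the first inequality on fine partitions gives

$$|a(u,v')-a(u,v)|\le u^\alpha\int_v^{v'}N_r(a)\,dr\qquad(u\le v\le v').\tag{9}$$

Hence, for $t<\varrho$, the left side of (7) minus the right side is continuous and nonincreasing in $h$. So *for $t<\varrho$, a number $h$ is sufficient if and only if $h\ge\sigma(s,t)$.*

Explicit upper bounds come from moving the base point gradually from $s$ to $t$.

**Lemma 2.** *Let $0\le s=u_0<u_1<\dots<u_J=t<\varrho$. Put $r_0=t$ and*

$$r_j=r_{j-1}+ML\,\frac{\varphi(r_{j-1}-u_{j-1})+\varphi(r_{j-1}-u_j)}{1-MLu_j^\alpha}\qquad(1\le j\le J).\tag{10}$$

*Then $\sigma(s,t)\le r_J-t$. In particular, the case $J=1$ gives*

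$$\sigma(s,t)\le\frac{ML\varphi(t-s)}{1-MLt^\alpha}.\tag{11}$$

*Proof.* Let $a\in\mathcal P$ and $\lambda_j=MLu_j^\alpha$. By (9), the first inequality in (6), and (10),

$$ML[a(u_j,r_j)-a(u_{j-1},r_{j-1})]\le\lambda_j\int_{r_{j-1}}^{r_j}N_r(a)\,dr+(1-\lambda_j)(r_j-r_{j-1})N_{r_{j-1}}(a).$$

The right side is at most $\int_{r_{j-1}}^{r_j}N_r(a)\,dr$. Summing over $j$ gives (7) with $h=r_J-t$. ∎

Put $\Lambda_t=1$ if $n=1$, and $\Lambda_t=\max\{1,t^{n-1}/\pi_{n-2,\alpha}\}$ if $n\ge2$. Then $\varphi'$ is $\alpha$-Hölder on $[0,t]$ with constant $\Lambda_t$.

**Lemma 3.** *Let $0\le s<t$.*

1. *$\sigma(s,t)\ge ML\varphi(t-s)/\Lambda_t>0$. If $n=1$ and $t<\varrho$, equality holds in (11).*
2. *If $s\le s'$ and $t-s\le t'-s'$, then $\sigma(s,t)\le\sigma(s',t')$.*
3. *If $t>\varrho$, then $\sigma(s,t)=\infty$.*
4. *$\sigma$ is continuous on $\{0\le s<t<\varrho\}$.*

*Proof.* 1. Define

$$a_t(u,v)=\varphi(v\wedge t)-\varphi\big(((v\wedge t)-u)_+\big).$$

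It satisfies the first inequality in (6) with $N=1$. Its derivative in $v$ vanishes for $v>t$, and for $v<t$ it is $\alpha$-Hölder in $u$ with constant $\Lambda_t$. Thus $N_r(a_t)\le\Lambda_t$. Since $a_t(t,t+h)-a_t(s,t)=\varphi(t-s)$, the lower bound follows.

For $n=1$, use $a=a_t+(u\wedge t)^\alpha(v-t)_+$. The second inequality in (6) holds with $N=1$. The added term affects the first only when $u<t<v$, and then

$$\varphi(t-u)+(t^\alpha-u^\alpha)(v-t)\le\varphi(t-u)+\varphi'(t-u)(v-t)\le\varphi(v-u).$$

So (7) requires $ML[\varphi(t-s)+t^\alpha h]\le h$, which gives equality in (11).

2. Choose a nondecreasing $1$-Lipschitz function $\psi$ with $\psi(0)=0$, $\psi(s')=s$ and $\psi(t'+r)=t+r$ for $r\ge0$. For $a\in\mathcal P$, the function $\tilde a(u,v)=a(\psi(u),\psi(v))$ lies in $\mathcal P$ and has $N_r(\tilde a)\le N_{\psi(r)}(a)$. Hence a number sufficient for $(s',t')$ is sufficient for $(s,t)$.

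3. Given $h>0$, put $T=t+h$ and take $\varepsilon\in(0,h/2)$ with $t^\alpha\varepsilon\le\varphi(h/2)$. Let

$$a(u,v)=(u\wedge t)^\alpha\min\{(v-T+\varepsilon)_+,\varepsilon\}.$$

The difference $a(v,v)-a(u,v)$ vanishes unless $v-u\ge h/2$, and it never exceeds $t^\alpha\varepsilon$ in absolute value. So $N_r(a)\le1$ for all $r$, and $N_r(a)=0$ for $r\le T-\varepsilon$. The left side of (7) equals $MLt^\alpha\varepsilon>\varepsilon$, while the right side is at most $\varepsilon$.

4. If $h<\sigma(s,t)$, some $a$ violates (7). The same $a$ violates it at all nearby $(s',t')$, which proves lower semicontinuity.

Next put $T=t+\sigma(s,t)>t$, fix $T'>T$ and let $(s',t')\to(s,t)$. By (7), (8) and (9),

$$ML[a(t',T')-a(s',t')]-\int_{t'}^{T'}N_r(a)\,dr\le\big[o(1)-(1-MLt'^\alpha)(T'-T)\big]N_T(a),$$

where $o(1)$ does not depend on $a$. So $T'-t'$ is eventually sufficient for $(s',t')$. This proves upper semicontinuity. ∎

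For $n\ge2$, the bound (11) has the wrong order of magnitude near $\varrho$.

**Lemma 4.** *Let $n\ge2$ and $0\le s<t<\varrho$. Put $C=2^{p+3}ML\varrho/(\alpha\pi_{n,\alpha})$.*

1. *$\min\{\sigma(s,t),\varrho-t\}\le C(t-s)^{p-1}$.*
2. *There is $c>0$, depending only on $n$, $\alpha$ and $ML$, such that $\sigma(s,t)\ge c(t-s)^{p-1}$ whenever $t\ge\varrho/2$ and $\varrho-t\le t-s$.*

*Proof.* Write $\ell=t-s$.

1. Put $\kappa=2^{-p-3}C$ and $h=C\ell^{p-1}$, and assume $\varrho-t>h$. If $\ell\le h$, then (3) and (11) give $\sigma(s,t)\le\kappa\ell^{p-1}\le h$.

Otherwise put $\ell_j=2^{-j}\ell$, and let $J\ge1$ be the first index with $\ell_J\le h$. Apply Lemma 2 with $u_j=t-\ell_j$ for $j<J$ and $u_J=t$. Then $\varrho-u_j\ge\ell_j$ for $1\le j\le J$. As long as $r_{j-1}\le t+h$, both arguments of $\varphi$ in (10) are at most $2\ell_{j-1}$. So by (3),

$$r_j-r_{j-1}\le2\kappa(2\ell_{j-1})^p/\ell_j=2^{p+2}\kappa\,\ell_{j-1}^{p-1}.$$

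Since $p>2$, these bounds sum to at most $h$. By induction $r_J\le t+h$.

2. Put $\theta=1/(2\Lambda_\varrho)$, $h=c\ell^{p-1}$ and

$$a(u,v)=\theta a_t(u,v)+(u\wedge s)^\alpha\min\{(v-t)_+,h\}.$$

The two terms vary with $v$ on nonoverlapping intervals, so the second inequality in (6) holds with $N=1$. The second term contributes to $a(v,v)-a(u,v)$ only if $u<s$ and $v>t$. Its contribution is then at most

$$(t^\alpha-u^\alpha)h\le t^{\alpha-1}(t-u)h\le c(\varrho/2)^{\alpha-1}(v-u)^p.$$

For small $c$ this is at most $\varphi(v-u)/2$, and then $N_r(a)\le1$. If $h$ were sufficient, (7) and (3) would give

$$ML\theta\varphi(\ell)\le(1-MLs^\alpha)h\le2c\,\ell^p/\varrho.$$

This is false for small $c$. ∎

## 3. Convergence Analysis

In this section $f$ is continuous on the open convex set $\Omega$, $F$ has closed graph, and $A$ is an $(n,\alpha)$-PBA of $f$ on $\Omega$ with modulus $L$. A run of Algorithm 1 that stops has reached a solution, and we continue it as a constant sequence.

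Given $t_1>0$, define

$$t_0=0,\qquad t_{k+1}=t_k+\eta\,\sigma(t_{k-1},t_k)\quad(k\ge1).\tag{12}$$

Once a term is infinite, so are all later ones. Write $h_k=t_{k+1}-t_k$ and $t^*=\lim t_k$.

**Lemma 5.**

1. *If $t^*<\infty$, then $t_k<t^*\le\varrho$ for all $k$, and $\{h_k\}$ is strictly decreasing.*
2. *Suppose that, for some $k\ge1$ and $\varepsilon>0$,*

$$2\eta ML\varphi(h_{k-1})\le\min\{\varepsilon,h_{k-1}\}\,\big(1-ML(t_k+\varepsilon)^\alpha\big).\tag{13}$$

*Then $t^*\le t_k+\varepsilon<\varrho$.*

*Proof.* The first claim of part 1 follows from parts 1 and 3 of Lemma 3. If $h_k\ge h_{k-1}$, then part 2 of that lemma gives $h_{k+1}\ge h_k$, and so on, whence $t^*=\infty$.

For part 2, (11) gives $h_k\le\frac12\min\{\varepsilon,h_{k-1}\}$. Since $\varphi(r)/r$ is increasing, induction gives $t_j\le t_k+\varepsilon$ and $h_j\le h_{j-1}/2$ for all $j>k$. ∎

The next lemma carries the scalar inequality (7) over to arbitrary Banach spaces. It is the key step of the analysis.

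**Lemma 6.** *Let $R_{x_0}^{-1}$ be Lipschitz-like on $\mathbb B_b(0)$ relative to $\mathbb B_{r^*}(x_0)\subseteq\Omega$ with constant $M$. Let $0\le s<t<\varrho$, $h=\sigma(s,t)$ and $T=t+h$, and assume*

$$T<r^*,\qquad 2L\varphi(T)+h/M\le b.$$

*Let $z:[0,t]\to X$ be $1$-Lipschitz, with $z(0)=x_0$ and $0\in R_{z(s)}(z(t))$. Then $\operatorname{dist}(0,\mathcal M(z(t)))\le h$.*

*Proof.* Fix $\theta\in(0,1)$ and an integer $J\ge1$. Put $\Delta=h/J$ and $r_i=t+i\Delta$ for $0\le i\le J$.

*Step 1: a formal decomposition.* Let $\mathcal V$ be the real vector space with algebraic basis $\{\mathbf e_{u,v}:u,v\in[0,T]\}$. For a scalar or vector function $a$ of two variables, let $\langle\cdot,a\rangle$ be the linear map with $\langle\mathbf e_{u,v},a\rangle=a(u,v)$. For $0<r\le T$, let $K_r$ be the convex hull of the elements

$$\pm\frac{\mathbf e_{v,v}-\mathbf e_{u,v}}{\varphi(|u-v|)},\qquad \pm\frac{\mathbf e_{u,v}-\mathbf e_{u',v}-\mathbf e_{u,v'}+\mathbf e_{u',v'}}{|u-u'|^\alpha|v-v'|},\qquad \lambda\mathbf e_{0,v}\quad(\lambda\in\mathbb R),$$

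with all indices in $[0,r]$ and nonzero denominators. The set $K_T$ spans $\mathcal V$, because

$$\mathbf e_{u,v}=(\mathbf e_{u,v}-\mathbf e_{0,v}-\mathbf e_{u,0}+\mathbf e_{0,0})-(\mathbf e_{0,0}-\mathbf e_{u,0})+\mathbf e_{0,v}.$$

Hence $K=\Delta\sum_{i=0}^JK_{r_i}$ is convex, symmetric and absorbing. Let $q$ be its Minkowski functional, and put $\xi=\mathbf e_{t,T}-\mathbf e_{s,t}$.

By the Hahn–Banach theorem, there is $a:[0,T]^2\to\mathbb R$ with $\langle\cdot,a\rangle\le q$ and $\langle\xi,a\rangle=q(\xi)$. Extend $a$ by $a(u\wedge T,v\wedge T)$. Since $\langle\cdot,a\rangle\le1$ on $K$, we have $a\in\mathcal P$ and $\Delta\sum_{i=0}^JN_{r_i}(a)\le1$. As $h$ is sufficient,

$$ML\,q(\xi)=ML\langle\xi,a\rangle\le\int_t^TN_r(a)\,dr\le\Delta\sum_{i=0}^JN_{r_i}(a)\le1.$$

Therefore

$$\theta ML\,\xi=\Delta\sum_{i=0}^J\xi_i\qquad\text{for some }\xi_i\in K_{r_i}.\tag{14}$$

*Step 2: extension of the path.* Put $H(u,v)=A(u,v)-A(x_0,v)$, so that $R_u=R_{x_0}+H(u,\cdot)$. By (4),

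$$\|H(u,v)\|\le L\varphi(\|u-v\|)+L\varphi(\|v-x_0\|).\tag{15}$$

Write $H_z(u,v)=H(z(u),z(v))$. Whenever $z$ has been extended to a $1$-Lipschitz path on $[0,r_i]$, the vector $\langle\xi_i,H_z\rangle$ is defined and is unaffected by further extensions. Its norm is at most $L$, by (4), (5) and $H_z(0,\cdot)=0$.

Start from $y_0=-H(z(s),z(t))\in R_{x_0}(z(r_0))$. Suppose that $i<J$, that $z$ is defined on $[0,r_i]$, and that $y_i\in R_{x_0}(z(r_i))$. Put

$$y_{i+1}=y_i-\frac{\theta\Delta}{ML}\langle\xi_i,H_z\rangle.$$

Then $M\|y_{i+1}-y_i\|\le\theta\Delta<\Delta$. By (15), all the $y_j$ constructed so far have norm at most $2L\varphi(T)+h/M\le b$. Also $\|z(r_i)-x_0\|\le T$. The Lipschitz-like property therefore gives a point $z(r_{i+1})\in R_{x_0}^{-1}(y_{i+1})$ within distance $\Delta$ of $z(r_i)$. Extend $z$ affinely on $[r_i,r_{i+1}]$. It remains $1$-Lipschitz.

*Step 3: final correction.* Let $x=z(t)$. By (14),

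$$y_J=y_0-\theta^2\langle\xi,H_z\rangle+\frac{\theta\Delta}{ML}\langle\xi_J,H_z\rangle,\qquad -H(x,z(T))=y_0-\langle\xi,H_z\rangle.$$

Together with (15), this gives

$$\|y_J+H(x,z(T))\|\le4L\varphi(T)(1-\theta^2)+\Delta/M.\tag{16}$$

Let $\varepsilon>0$ be so small that $T+\varepsilon\le r^*$ and $2L\varphi(T+\varepsilon)\le b$. The function $g=-H(x,\cdot)$ is Lipschitz with constant $Lt^\alpha<1/M$, and it maps $\mathbb B_\varepsilon(z(T))$ into $\mathbb B_b(0)$. For $\theta$ near $1$ and $J$ large, the right side of (16) is less than $(1-MLt^\alpha)\varepsilon/M$.

Lemma 1 then gives $z'\in\mathbb B_\varepsilon(z(T))$ with $0\in R_x(z')$. Thus $\operatorname{dist}(0,\mathcal M(x))\le h+\varepsilon$. Let $\varepsilon\to0$. ∎

We can now state the main result.

**Theorem 1.** *Let the sequence (12) be bounded, and put $b=2L\varphi(t^*)+\sigma(0,t_1)/M$. Assume that*

- *(a) $R_{x_0}^{-1}$ is Lipschitz-like on $\mathbb B_b(0)$ relative to $\mathbb B_{t^*}(x_0)\subseteq\Omega$ with constant $M$;*
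- *(b) $\eta\operatorname{dist}(0,\mathcal M(x_0))\le t_1$.*

*Then Step 3 of Algorithm 1 can always be carried out. Every sequence generated from $x_0$ converges to a solution $x^*$ of (1), and*

$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad\|x_k-x^*\|\le t^*-t_k\qquad(k\ge0).\tag{17}$$

*If $t^*<\varrho$, the Q-order is at least $n+\alpha$. If $n\ge2$, then even when $t^*=\varrho$,*

$$\|d_k\|\le\eta C\|d_{k-1}\|^{n+\alpha-1}\qquad(k\ge1)\tag{18}$$

*with $C$ as in Lemma 4, and the Q-order is at least $n+\alpha-1$.*

*Proof.* If $\mathcal M(x_k)$ is nonempty and does not contain $0$, its distance from $0$ is positive by Remark 1. Since $\eta>1$, Step 3 is then possible. By (b), $\mathcal M(x_0)\ne\emptyset$ and $\|d_0\|\le h_0$.

Let $k\ge1$, and suppose that $\|d_j\|\le h_j$ for $j<k$ and $d_{k-1}\ne0$. Put $s=t_{k-1}$ and $t=s+\|d_{k-1}\|\le t_k$. The piecewise affine path with $z(t_j)=x_j$ for $j<k$ and $z(t)=x_k$ is $1$-Lipschitz, and $0\in R_{z(s)}(z(t))$. By Lemmas 3 and 5,

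$$\sigma(s,t)\le h_k/\eta\le\sigma(0,t_1),\qquad t+\sigma(s,t)<t^*\le\varrho.$$

So Lemma 6 applies with $r^*=t^*$. It shows that $\mathcal M(x_k)\ne\emptyset$ and that every permitted step satisfies

$$\|d_k\|\le\eta\,\sigma(s,t)\le h_k.\tag{19}$$

This proves convergence and (17). The vector $f(x_{k+1})-A(x_k,x_{k+1})$ lies in $f(x_{k+1})+F(x_{k+1})$ and tends to $0$ by (4). Since $f$ is continuous and $F$ has closed graph, $x^*$ solves (1).

If $t^*<\varrho$, then (19) and (11) give $\|d_k\|\le\eta ML\varphi(\|d_{k-1}\|)/(1-ML(t^*)^\alpha)$. If $n\ge2$, then (19) and part 1 of Lemma 4 give (18), because $\sigma(s,t)<\varrho-t$. In either case, a run that does not stop has $\|d_{k+1}\|/\|d_k\|\to0$. Hence $\|x_k-x^*\|/\|d_k\|\to1$, and the stated Q-orders follow. ∎

**Remark 2.** Let $\beta=\operatorname{dist}(0,f(x_0)+F(x_0))$. Condition (b) holds if $\eta M\beta\le t_1$ and (a) holds on a ball about $0$ whose radius also exceeds $\beta$.

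Neither the criterion nor the bounds (17) can be improved, even if the hypotheses hold globally.

**Theorem 2.** *For every $t_1>0$ there are Banach spaces $X,Y$, a continuous $f:X\to Y$ with an $(n,\alpha)$-PBA $A$ of modulus $L$ on $X$, a mapping $F$ with closed graph, and a point $x_0$ with the following properties. The mapping $R_{x_0}^{-1}$ is Lipschitz-like on $Y$ relative to $X$ with constant $M$, and*

$$\eta\operatorname{dist}(0,\mathcal M(x_0))=\eta M\operatorname{dist}(0,f(x_0)+F(x_0))=t_1.$$

*If (12) is bounded, some run of Algorithm 1 attains equality in both parts of (17) for every $k$. If (12) is unbounded, some run satisfies $\|x_k-x_0\|\to\infty$.*

*Proof.* Put $\hat t_0=0$, $\hat h_0=t_1$, $\hat t_{k+1}=\hat t_k+\hat h_k$, and

$$\hat h_k=\min\{\hat h_{k-1},\ \eta\sigma(\hat t_{k-1},\hat t_k)\}\qquad(k\ge1).$$

If the $h_k$ are finite and strictly decreasing, then $\hat t_k=t_k$. By Lemma 5 this includes the bounded case. Otherwise part 2 of Lemma 3 shows that $\hat h_k$ is eventually a positive constant, so $\hat t_k\to\infty$. It therefore suffices to produce a run with $\|x_j-x_k\|=|\hat t_j-\hat t_k|$.

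*Step 1: the space $X$.* Let $Z$ consist of all functions $z:[0,t)\to\mathbb R$, where $t=|z|\ge0$ is arbitrary. Let $m(z,u)$ be the largest $r\le|z|\wedge|u|$ such that $z=u$ on $[0,r)$. Give $Z$ the metric $|z|+|u|-2m(z,u)$. This makes $Z$ a real tree, and $m$ is $1$-Lipschitz in each variable.

The tree is complete. Along a Cauchy sequence the lengths tend to some $t$, and for each $r<t$ the restrictions to $[0,r)$ eventually coincide. These restrictions define the limit.

Embed $Z$ isometrically in $X=\ell^\infty(Z)$. Every complete real tree is hyperconvex [23], and a hyperconvex space is a nonexpansive retract of any metric space containing it [24]. Let $P:X\to Z$ be such a retraction. Let $x_k\in Z$ be the zero function of length $\hat t_k$. Then $\|x_j-x_k\|=|\hat t_j-\hat t_k|$.

*Step 2: the space $Y$ and the approximation.* Consider the functions $y:Z\times\mathcal P\to\mathbb R$ that satisfy $|y(z,a)|\le\lambda N_{|z|}(a)$ for some $\lambda\ge0$. They form a Banach space, with the least such $\lambda$ as norm. For $u,v\in Z$, define

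$$A(u,v)(z,a)=L\,a\big(m(z,u),m(z,v)\big).$$

By (6) and $a(0,\cdot)=0$, this function has norm at most $L\varphi(\|u-v\|)+L\varphi(|v|)$. Let $Y$ be the closed linear span of all the $A(u,v)$. It is nonzero, as the functions $a_t$ of Lemma 3 show.

For $u,v\in X$, put $A(u,v)=A(Pu,Pv)$ and $f(v)=A(v,v)$. The map $m(z,P(\cdot))$ is $1$-Lipschitz with values in $[0,|z|]$, so (6) yields (4) and (5). Moreover $A(x_0,\cdot)=0$. Hence

$$\|f(v')-f(v)\|\le L\varphi(\|v'-v\|)+L\|v-x_0\|^\alpha\|v'-v\|,$$

and $f$ is continuous.

Each $y\in Y$ has two properties.

- (P1) For each $a$, the function $y(\cdot,a)$ is continuous on $Z$.
- (P2) For $z\in Z$ and $t'>|z|$, one can extend $z$ by a nonzero constant to a function $z'$ of length $t'$ with $y(z',\cdot)=y(z,\cdot)$.

Property (P1) holds for each $A(u,v)$ and is preserved by linear combinations and uniform limits. For (P2), choose a countable set $D\subseteq Z$ such that $y$ lies in the closed span of $\{A(u,v):u,v\in D\}$. Take a nonzero constant different from $u(|z|)$ for every $u\in D$ with $|u|>|z|$. Then $m(z',u)=m(z,u)$ for all $u\in D$, which gives (P2).

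*Step 3: the mapping $F$.* Let $Z_k$ consist of $x_k$ and all its proper extensions $z$ with $z(\hat t_k)\ne0$. These sets are closed. For $z\in Z_j$, $z'\in Z_k$ and $j\ne k$,

$$\|z-z'\|=(|z|-\hat t_j)+|\hat t_j-\hat t_k|+(|z'|-\hat t_k).\tag{20}$$

Choose $y_0\in Y$ with $\|y_0\|=t_1/(\eta M)$, and put $F_0(z)=\mathbb B_{|z|/M}(y_0)$ for $z\in Z_0$. For $k\ge1$ and $z\in Z_k$, let $F_k(z)$ be the set of $y\in Y$ such that

$$M\,y(z,a)+ML\,a(\hat t_{k-1},\hat t_k)+\int_{\hat t_k}^{|z|}N_r(a)\,dr\ge0\qquad\text{for all }a\in\mathcal P.\tag{21}$$

Each $F_k$ is empty outside $Z_k$ and has closed graph by (P1). Let the graph of $F$ be the closure of the union of these graphs. By (20), the closure can add points only above $\lim x_k$, when this limit exists.

Let $y\in F_k(z)$ and $y'\ne y$. Apply (P2) to $y'$ with $t'=|z|+M\|y'-y\|$. The resulting $z'$ lies in $Z_k$, and

$$M\,y'(z',a)=M\,y'(z,a)\ge M\,y(z,a)-(t'-|z|)N_{|z|}(a)\ge M\,y(z,a)-\int_{|z|}^{t'}N_r(a)\,dr.$$

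Thus $y'\in F_k(z')$ if $k\ge1$. For $k=0$ the same follows from the triangle inequality. Hence $\operatorname{dist}(z,F^{-1}(y'))\le M\|y'-y\|$, and this inequality passes to the closure. Since $R_{x_0}=F$, the Lipschitz-like property holds.

*Step 4: the run.* By (21), $-A(x_k,x_{k+1})\in F(x_{k+1})$, so $x_{k+1}-x_k\in\mathcal M(x_k)$. Now let $0\in R_{x_k}(z)$. There are three cases.

- If $z\notin Z_k$, then $\|z-x_k\|\ge\hat h_k$, by (20) and because $\{\hat h_j\}$ is nonincreasing.
- If $k=0$ and $z\in Z_0$, the inclusion is equivalent to $\|z-x_0\|\ge t_1/\eta$.
- If $k\ge1$ and $z\in Z_k$, substitute $y=-A(x_k,z)$ in (21). The result says exactly that $|z|-\hat t_k$ is sufficient for $(\hat t_{k-1},\hat t_k)$. So $\|z-x_k\|\ge\sigma(\hat t_{k-1},\hat t_k)\ge\hat h_k/\eta$.

Therefore $0<\|x_{k+1}-x_k\|\le\eta\operatorname{dist}(0,\mathcal M(x_k))$, and $\{x_k\}$ is a run of Algorithm 1. The equalities at $x_0$ follow from the first two cases and $f(x_0)+F(x_0)=\{y_0\}$. ∎

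We next describe the threshold. Let $\tau$ be the supremum of the $t_1$ for which (12) is bounded. Let $\bar\tau$ be the supremum of the $\bar t_1$ for which (2) stays below $\varrho$.

**Theorem 3.**

1. *We have $0<\tau<\varrho$, and (12) is bounded if and only if $t_1\le\tau$. Moreover, $t^*<\varrho$ for $t_1<\tau$, and $t^*=\varrho$ for $t_1=\tau$.*
2. *If $n\ge2$ and $t_1=\tau$, the ratios $(t^*-t_{k+1})/(t^*-t_k)^{n+\alpha-1}$ lie between two positive constants.*
3. *If $n=1$, then $\bar\tau=\tau$. If $n\ge2$, then $\bar\tau<\tau$.*
4. *Fix $\alpha,\eta,M,L$ and put $\gamma_n=\varrho^n/\pi_{n,\alpha}$. As $n\to\infty$,*

$$\varrho-\tau=(1+o(1))\,\eta\gamma_n,\qquad \varrho-\bar\tau\ge(1+o(1))\sqrt{\eta\varrho\gamma_n}.$$

*Proof.* 1. For small $t_1$, (13) holds with $k=1$ and $\varepsilon=t_1$, so $\tau>0$. By part 2 of Lemma 3, all $t_k$ and $h_k$ are nondecreasing functions of $t_1$.

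As $t_1\uparrow\tau$, each $t_k$ has a limit $t_k'\le\varrho$. We have $t'_{k+1}>t'_k$, because $h_k$ is positive and nondecreasing in $t_1$. Hence $t_k'<\varrho$ for all $k$. By continuity of $\sigma$, $\{t_k'\}$ is the sequence (12) for $t_1=\tau$. So that sequence is bounded, and $\tau<\varrho$.

Suppose its limit were less than $\varrho$. Then (13) would hold strictly for a small $\varepsilon$ and a large $k$. By continuity it would hold for some $t_1>\tau$, contradicting the definition of $\tau$. Finally, for $t_1<\tau$, monotonicity of the steps gives $t^*\le\varrho-(\tau-t_1)$.

2. Since $\sigma(t_{k-1},t_k)<\varrho-t_k$, part 1 of Lemma 4 gives $h_k\le\eta Ch_{k-1}^{p-1}$. As $p>2$ and $h_k\to0$, it follows that $(\varrho-t_k)/h_k\to1$. For large $k$, part 2 of Lemma 4 then applies and gives $h_k\ge\eta c\,h_{k-1}^{p-1}$.

3. For $n=1$, the two recurrences agree below $\varrho$ by Lemma 3. Let $n\ge2$. The monotonicity and limit argument of part 1 also applies to (2). It shows that (2) stays below $\varrho$ if and only if $\bar t_1\le\bar\tau$.

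Suppose that (2) stays below $\varrho$ for $\bar t_1=t_1=\tau$. By (11) and induction, its steps are at least the $h_k$. Since $\sum h_k=\varrho$, the two sequences coincide. By (3),

$$h_k(\varrho-t_k)\ge\eta ML\varrho\,\varphi(h_{k-1}).$$

By the proof of part 2, the left side is $O(h_{k-1}^{2p-2})$. This is impossible, because $2p-2>p$.

4. Write $\gamma=\gamma_n=ML\varphi(\varrho)$, and note that $n!\le\pi_{n,\alpha}\le(n+1)!$. Fix $\nu>0$ and let $t_1=\varrho-(1+3\nu)\eta\gamma$. For large $n$, apply Lemma 2 to the points

$$0<\varrho n^{-1/2}<\varrho(1-n^{-2})<t_1.$$

As long as $r_{j-1}\le\varrho$, (10) and (3) give

$$r_1-r_0\le\gamma\,\frac{1+e^{-\sqrt n}}{1-n^{-\alpha/2}},\qquad r_2-r_1\le\frac{2\gamma n^2e^{-\sqrt n}}{\alpha},\qquad r_3-r_2\le\frac{2\varrho\,n^{-2p}}{\alpha}.$$

The first bound is $(1+o(1))\gamma$, and the other two are $o(\gamma)$. So $r_j\le\varrho$ at each stage for large $n$, and $h_1\le(1+\nu)\eta\gamma$.

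Take $k=2$ and $\varepsilon=\nu\eta\gamma$ in (13). After division by $h_1$, the left side is $O(\gamma^2)$, while by (3) the right side is at least a positive constant times $\gamma$. Hence $\tau\ge\varrho-(1+3\nu)\eta\gamma$ for large $n$.

In particular $(\tau/\varrho)^p\to1$. For large $n$ we have $\Lambda_\varrho=1$, so Lemma 3 gives

$$\varrho-\tau>\eta\sigma(0,\tau)\ge\eta\gamma(\tau/\varrho)^p.$$

This proves the first formula.

For the second, take $\bar t_1=\bar\tau$. Then $\bar t_2<\varrho$ and (3) give $(\varrho-\bar\tau)^2\ge\eta\varrho\gamma(\bar\tau/\varrho)^p$. Along any sequence of $n$ with $\varrho-\bar\tau\le\sqrt{\eta\varrho\gamma}$, the last factor tends to $1$. ∎

By Theorem 2 and part 2 of Theorem 3, the order $n+\alpha-1$ in Theorem 1 is exact at the threshold. This is the higher-order counterpart of the drop from quadratic to linear convergence in the limiting case of Kantorovich's theorem.

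Finally, we recover the result of [13].

**Corollary 1.** *Let $\bar y\in f(\bar x)+F(\bar x)$, $0<\delta\le1$ and $\beta=L\varphi(\delta)$. Suppose that*

$$\|\bar y\|<\beta,\qquad(2\eta+1)ML\delta^\alpha<1,$$

*and that $R_{\bar x}^{-1}$ is Lipschitz-like on $\mathbb B_{5\beta}(\bar y)$ relative to $\mathbb B_{4\delta}(\bar x)\subseteq\Omega$ with constant $M$. Then, for all $x_0$ near $\bar x$, Algorithm 1 is well defined and every run converges to a solution of (1) with Q-order at least $n+\alpha$.*

*Proof.* Choose $M'>M$ with $(2\eta+1)M'L\delta^\alpha\le1$. Then $M'\beta<\delta/(2\eta+1)$. As $x_0\to\bar x$, both the Lipschitz constant and the supremum norm of $E=A(x_0,\cdot)-A(\bar x,\cdot)$ on $\mathbb B_{4\delta}(\bar x)$ tend to $0$.

Let $y\ne y'$ lie in $\mathbb B_{4\beta}(0)$, and let $z\in R_{x_0}^{-1}(y)\cap\mathbb B_\delta(x_0)$. For $x_0$ near $\bar x$, independently of $y,y',z$, Lemma 1 applies to $R_{\bar x}$ at $(z,y-E(z))$, with $g=y'-E$ and $\varepsilon=M'\|y-y'\|<8\delta/3$. So $R_{x_0}^{-1}$ is Lipschitz-like on $\mathbb B_{4\beta}(0)$ relative to $\mathbb B_\delta(x_0)$ with constant $M'$.

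Since $\bar y+E(\bar x)\in R_{x_0}(\bar x)$, for $x_0$ near $\bar x$ we get

$$\operatorname{dist}(0,\mathcal M(x_0))\le\|x_0-\bar x\|+M'\|\bar y+E(\bar x)\|\le M'\beta.$$

Now use $M'$ in place of $M$, with $t_1=\eta M'\beta<\delta/2$. Condition (13) holds with $k=1$ and $\varepsilon=t_1$, because $2\eta M'L\delta^\alpha\le1-M'L\delta^\alpha$. Thus $t^*<\delta<(M'L)^{-1/\alpha}$ and $b\le2\beta+\beta/2$. Theorem 1 applies. ∎

**Remark 3.** Conditions (a)–(c) of [13, Theorem 2] give

$$\delta\le1,\quad 4\delta\le r_{\bar x},\quad 6\beta\le r_{\bar y},\quad(2\eta+1)(M+1)L\delta^\alpha\le1,\quad\|\bar y\|<\beta.$$

So that theorem follows from Corollary 1. (Continuity of $f$ is used tacitly there in passing to the limit.) Its assumptions $\mathbb B_{r_{\bar x}}(\bar x)\subseteq\operatorname{dom}F$ and $\lim_{x\to\bar x}\operatorname{dist}(\bar y,f(x)+F(x))=0$ are not needed. Taking $\bar y=0$ and $\delta$ small gives local convergence.

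## 4. Applications of $(n,\alpha)$-point-based Approximation

### 4.1. Smooth functions

Taylor models of orders $1$ and $2$ are treated in [13]. The following standard computation makes Theorem 1 available for every order.

**Proposition 1.** *Let $\Omega$ have finite diameter $D$. Let $f$ be $n$ times Fréchet differentiable, with $\nabla^nf$ being $\alpha$-Hölder with constant $K$. Then*

$$A(u,v)=\sum_{j=0}^n\frac1{j!}\nabla^jf(u)(v-u)^j$$

*is an $(n,\alpha)$-PBA of $f$ with modulus $K\max\{1,(2D)^{n-1}/(n-1)!\}$.*

*Proof.* Taylor's formula gives

$$\|\nabla^jf(v)-\nabla_v^jA(u,v)\|\le K\|u-v\|^{n-j+\alpha}/\pi_{n-j,\alpha}\qquad(0\le j\le n).$$

The case $j=0$ gives (4). Expanding the polynomial $Q=A(u,\cdot)-A(u',\cdot)$ about $u'$ gives, for $v\in\Omega$,

$$\|\nabla Q(v)\|\le\sum_{j=1}^n\frac{KD^{n-1}\|u-u'\|^\alpha}{(j-1)!\,(n-j)!}=\frac{K(2D)^{n-1}}{(n-1)!}\|u-u'\|^\alpha.$$

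This yields (5). ∎

### 4.2. Normal maps

Let $\Pi$ be the projection onto a nonempty closed convex subset $\mathcal C$ of a Hilbert space $X$. Let $f:\mathcal C\to X$ be continuous, with an $(n,\alpha)$-PBA $A$ on $\mathcal C$. Since $\Pi$ is nonexpansive, $A(\Pi u,\Pi v)+v-\Pi v$ satisfies (4) and (5), with the same modulus, for the normal map $f(\Pi v)+v-\Pi v$. This construction is from [4, 11, 13]. Theorem 1 therefore applies to the normal-map form of a variational inequality whenever its remaining hypotheses hold.

## 5. Numerical Illustration

**Example 1.** Take $M=L=\alpha=1$, $n=4$ and $\eta=1.1$. Then $\varrho=1$ and $\varphi(r)=r^5/120$.

The conditions of [13, Theorem 2] force $\delta\le1/8.4$. They therefore require a residual below $2\times10^{-7}$, which corresponds to $t_1<2.2\times10^{-7}$. The recurrence (2) gives $\bar t_2>1$ already for $\bar t_1=0.922$.

Now let $t_1=0.98$. The right side of (11) for $(s,t)=(0,0.98)$ exceeds $0.376$. In contrast, Lemma 2 with the points $0,\ 0.4,\ 0.75,\ 0.98$ gives

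$$r_1\le0.99347,\qquad r_2\le0.99596,\qquad r_3\le0.99634.$$

So $\sigma(0,0.98)\le0.01634$, $h_1<0.018$ and $t_2<0.998$. Condition (13) holds with $k=2$ and $\varepsilon=0.001$, whence $\tau>0.98$. For $t_1=0.992$, part 1 of Lemma 3 gives $t_2>1$.

| Criterion | Largest admissible $t_1$ |
|---|---|
| [13, Theorem 2] | less than $2.2\times10^{-7}$ |
| Recurrence (2) | less than $0.922$ |
| Theorem 1 (exact for the class) | between $0.98$ and $0.992$ |

## 6. Concluding Remarks

For $0<\alpha\le1$ and $\eta>1$, the sequence (12) gives the exact worst-case behavior of the extended Newton-type method when $f$ is continuous, $f$ has an $(n,\alpha)$-PBA, $F$ has closed graph and the initial model has a Lipschitz-like inverse. For $n\ge2$, the models based at points between the iterates carry information that the usual recurrence ignores. Using it enlarges the convergence region and shows that the order at the threshold is $n+\alpha-1$.

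We do not know a closed form for $\sigma$ when $n\ge2$, and Lemmas 2–4 serve in its place. Optimality is proved over all Banach spaces and all $(n,\alpha)$-PBAs. Better criteria may hold in a fixed dimension or for special approximations such as Taylor models.
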